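# MAHALANOBIS MATCHING AND MONOTONE BIAS REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Section 1 reviews equal percent bias reduction (EPBR), which fails for binary covariates, and asks which outcomes Mahalanobis matching still protects. We study greedy and optimal matching without replacement, in large samples with a fixed limiting ratio of controls to treated units. Section 2 shows that linear outcomes with coefficients of both signs have no protection, and disproves a conjecture of Neel. Sections 3 and 4 prove the main result. Suppose that the covariates are binary or continuous, with finite variances and positive densities on a product set, and that the binary ones create no ties in the distance. If the covariates are independent among controls and the propensity score is increasing, then the limiting bias of every integrable increasing outcome lies between zero and its initial value. The same holds for positively dependent (MTP₂) controls when the distance is diagonal. Section 5 shows that the guarantee can fail for propensity score matching, for the full Mahalanobis distance with correlated controls, for negatively dependent controls, and in small samples.

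## 1. BACKGROUND

**1.1. Matching Without Replacement.** Covariates take values in $\Omega=I_1\times\dots\times I_d$. For $j$ in a set $B$, the factor $I_j$ is $\{0,1\}$ with counting measure. Every other factor is an open interval, possibly unbounded, with Lebesgue measure. Either kind may be absent. Throughout, the treated and control populations $P_t,P_c$ have finite second moments and strictly positive densities $f_t,f_c$ on $\Omega$.

We observe independent samples $X_1,\dots,X_{N_t}$ from $P_t$ and $Y_1,\dots,Y_{N_c}$ from $P_c$, where $N_c\ge N_t\to\infty$ and $N_c/N_t\to R\in[1,\infty)$. The propensity score is $e=f_t/(f_t+Rf_c)$. It is increasing exactly when $L=f_t/f_c$ is. Here and below, *increasing* means nondecreasing in each coordinate.

The squared distance between two units is $(x-y)'\hat A(x-y)$. The matrix $\hat A$ may depend on the data, and converges almost surely to a positive definite $A$. Mahalanobis matching has $A=\Sigma_c^{-1}$, the inverse control covariance matrix. There are two standard ways to give each treated unit $i$ its own control $m(i)$:

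- *Greedy matching* takes $i=1,2,\dots$ in turn, which is a random order, and assigns a nearest unused control.
- *Optimal matching* [Ros89] minimizes a total cost, which for us is the sum of squared distances.

Ties may be broken in any way. For an outcome $g$ integrable under both populations, the initial and matched biases are

$$b_0(g)=E_tg-E_cg,\qquad b(g)=\lim\frac1{N_t}\sum_i\big(g(X_i)-g(Y_{m(i)})\big),$$

whenever the limit exists almost surely. Under ignorability, with $g$ the regression of the untreated outcome on the covariates, these are the biases of the unmatched and matched estimates of the effect on the treated.

**1.2. Guarantees of Bias Reduction.** A method is EPBR if it multiplies the bias of every linear outcome by one constant [Rub76]. Rubin and Thomas [RT92] proved this for affinely invariant methods and proportional ellipsoidal populations, and Rubin and Stuart [RS06] extended it to certain mixtures. Neel [Nee15] asked whether it survives the addition of discrete covariates. His simulations indicate that it does not, and with ten binary covariates the bias of several linear outcomes increased. Methods such as coarsened exact matching bound imbalance without distributional assumptions [IKP11], but may discard treated units.

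Recent work on matching without replacement divides according to the supply of controls. When $e$ stays below $1/2$ the bias vanishes, and [GR23] and [Jin26] study how quickly. When $e$ exceeds $1/2$ with positive probability, controls run out locally, and Sävje [Säv22] showed that a bias generally remains. For propensity score matching he computed it, and he discussed the extension to other distances. These results do not say whether Mahalanobis matching leaves a smaller bias than it started with, or a bias of the same sign.

We therefore ask: *when EPBR is lost, for which outcomes is matching still guaranteed to do no harm?* The answer rests on order rather than symmetry. It resembles the results of [OV12] on misclassified confounders, where a partially adjusted estimate lies between the crude and true effects.

**1.3. Ordered Populations.** Fix a set $J$ of coordinates that contains $B$. The main case is $J=\{1,\dots,d\}$. To *sort* a pair $(x,y)$, exchange $x_j$ and $y_j$ for each $j\in J$ with $x_j<y_j$, and call the result $(x^*,y^*)$.

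**Definition 1.** The populations are *ordered in $J$* if
$$f_t(x^*)f_c(y^*)\ge f_t(x)f_c(y)\quad\text{for all }x,y.\tag{1}$$
A function is *$J$-increasing* if it is nondecreasing in each coordinate in $J$.

When $J$ contains every coordinate, the sorted pair is the coordinatewise maximum and minimum $(x\vee y,x\wedge y)$, and (1) is Holley's condition [Hol74]. A density $f$ is MTP₂ if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Product densities are examples. MTP₂ distributions are *associated*, meaning that bounded increasing functions have nonnegative covariance [FKG71, KR80]. We also use the four functions theorem.

**Theorem 1.1.** [AD78, KR80] *Let $\mu$ be a product of σ-finite measures on subsets of $\mathbb R$. If nonnegative measurable functions satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\int f_1d\mu\int f_2d\mu\le\int f_3d\mu\int f_4d\mu$.*

The closest earlier result to ours is due to Caffarelli [Caf00]. He showed that, under Holley's condition, the quadratic optimal transport map between continuous distributions moves all coordinates in the same direction. This corresponds to optimal matching with $R=1$, where essentially every control is used and no bias is removed. For $R>1$ the problem is one of partial transport [CM10], and we must also determine which controls are selected.

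**1.4. Matching Whole Populations.** Multiplying the covariates by $A^{1/2}$ makes the distance Euclidean. We always use these coordinates when speaking of the following objects.

**Definition 2.** A *plan* for $(P,Q,R)$ is a distribution of pairs $(x,y)$ with first marginal $P$ and second marginal at most $RQ$. It is *$h$-optimal* if it minimizes $E\,h(x-y)$ among plans, and *optimal* if $h(z)=|z|^2$.

A *greedy plan* is a distribution $\gamma$ of $(\tau,x,y)$ such that $(x,y)$ follows a plan, the time $\tau$ is uniform on $[0,1]$ and independent of $x$, and
$$\rho_\tau\{z:|x-z|<|x-y|\}=0\quad\gamma\text{-a.s.},\qquad\text{where }\rho_\tau=RQ-\gamma([0,\tau]\times\mathbb R^d\times\cdot\,).\tag{2}$$

The measure $\rho_\tau$ describes the controls still unused at time $\tau$. The Appendix shows that limits of sample matchings are greedy or optimal plans for $(P_t,P_c,R)$. To identify the limit we need to exclude ties.

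**Definition 3.** $A$ is *generic diagonal* if $A=\operatorname{diag}(w_1,\dots,w_d)$ and the sums $\sum_{j\in S}w_j$, for $S\subseteq B$, are distinct.

The condition on sums is automatic with at most one binary covariate. For the Mahalanobis weights $w_j=1/(p_{cj}(1-p_{cj}))$ of independent binary covariates, it holds for almost every vector $p_c$ of control prevalences.

**1.5. Results.** All of the following concern both greedy and optimal matching.

- For ordered populations and a generic diagonal distance, the chance that a control is selected is $J$-increasing. In the limit, each control also lies below its treated partner in every coordinate of $J$ (Theorem 4.2).
- If the controls are MTP₂, the propensity score is increasing, and the distance is generic diagonal, then for every $R$,
$$0\le b(g)\le b_0(g)\qquad\text{for every integrable increasing }g.\tag{3}$$
We call (3) *monotone bias reduction*. It covers Mahalanobis matching with independent control covariates and generic prevalences (Corollary 4.4).
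- For independent binary covariates, the protection extends to no linear outcome with coefficients of both signs (Proposition 2.2). Propensity score matching does not provide it (Section 5.1).

Unlike EPBR, (3) is a large-sample statement. In exchange it needs no symmetry, allows binary covariates, and covers nonlinear outcomes.

## 2. WARMING UP WITH BINARIES

Suppose that all covariates are binary, and that controls are scarce in just one cell.

**Lemma 2.1.** *Let $A$ be any positive definite matrix. Suppose that $P_t\le RP_c$ outside a cell $a$, and that $\kappa=P_t(a)-RP_c(a)\ge0$. Suppose also that $a$ has a unique nearest other cell $a'$, and that $RP_c(a')-P_t(a')\ge\kappa$. Then under either method the distribution of the matched controls converges almost surely to $P_t+\kappa(\delta_{a'}-\delta_a)$.*

*Proof.* Every plan moves mass at least $\kappa$ out of $a$. The unique optimal plan therefore sends $\kappa$ to $a'$ and matches everything else exactly.

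For a greedy plan, match exactly, except that units in $a$ go to $a'$ after time $RP_c(a)/P_t(a)$. No other cell is exhausted before time 1, so nearest available cells are unique. By Lemma 7.3 this is the only greedy plan. Corollary 7.2 now gives the claim. ∎

Let there be $d\ge2$ covariates, independent in both populations, with $p_{tj}>p_{cj}$ for every $j$. Suppose that covariate $k$ has the strictly smallest Mahalanobis weight. The ratio $L$ has a strict maximum at $\mathbf 1=(1,\dots,1)$. For $R$ slightly below $L(\mathbf 1)$, Lemma 2.1 applies with $a=\mathbf 1$ and $\kappa>0$. The matched bias is $\kappa$ in coordinate $k$ and zero in all others.

This gives one answer to Problem 5 of [Nee15], which asks why EPBR breaks down: the whole shortage of controls is charged to the covariate that is cheapest to mismatch. It has two further consequences.

**Proposition 2.2.** *Let $\beta$ have both a positive and a negative entry. There are independent binary populations with $p_t>p_c$ and generic Mahalanobis weights, and a ratio $R$, for which $b_0(\beta'x)=0$ and $b(\beta'x)\ne0$.*

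*Proof.* Choose $k$ with $\beta_k\ne0$, and a generic $p_c$ whose entry closest to $1/2$ is the $k$th. Choose $p_t-p_c$ small, strictly positive and orthogonal to $\beta$. With $R$ as above, $b(\beta'x)=\kappa\beta_k$. ∎

**Proposition 2.3.** *For $d\ge3$ binary covariates, the expected bias after Mahalanobis matching is not determined by the sample sizes and the means and covariance matrices of the two populations.*

*Proof.* In the independent example take $R=L(\mathbf 1)$, so that the matched bias is zero. Now add $\varepsilon\prod_j(2x_j-1)$ to $P_t(x)$. Since $d\ge3$, no moment of order at most two changes. For small $\varepsilon>0$, Lemma 2.1 gives bias $\varepsilon$ in coordinate $k$. By bounded convergence, the two expected biases differ in large samples. ∎

Thus the conjecture in Problem 1 of [Nee15] is false.

## 3. MATCHING ON A FINITE GRID

In this section $\Lambda$ is a product of $d$ finite subsets of $\mathbb R$. The treated and control mass functions $p,q$ are positive on $\Lambda$ and satisfy (1). When a coordinate $j\in J$ has been fixed, $y^+$ denotes $y$ with that coordinate raised by one grid step.

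Call a cost $h$ *monotone* if $h(z)$ strictly decreases whenever one coordinate of $z$ is moved toward zero, or to zero. The cost $|z|^2$ is monotone. On the finite set $\Lambda-\Lambda$, small perturbations of a monotone cost are monotone.

**Definition 4.** A plan for $(P,Q,R)$ is *monotone* if $y_j\le x_j$ almost surely for all $j\in J$, and its second marginal is $RsQ$ for a $J$-increasing function $s$ with values in $[0,1]$.

Here $s(y)$ is the probability that a control with covariates $y$ is selected.

**3.1. Comparing Adjacent Cells.** Both matching methods can be described by putting prices on controls. The next lemma says that, of two adjacent cells with the same price, the upper one has more demand per control.

**Lemma 3.1.** *Let $h$ be monotone, and let $\psi:\Lambda\to[0,\infty]$ be $J$-increasing and somewhere finite. Suppose that $y\mapsto h(x-y)+\psi(y)$ has a unique minimizer $T(x)$ for each $x$. Put $\ell(y)=p\{x:T(x)=y\}/q(y)$. Then for each $j\in J$:*

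(a) *$T(x)_j\le x_j$ for all $x$;*

(b) *if $\psi(y^+)=\psi(y)<\infty$, then $\ell(y^+)\ge\ell(y)$.*

*Proof.* If $T(x)_j>x_j$, lowering that coordinate to $x_j$ reduces the cost and does not raise the price. This proves (a).

For (b), let $T(x)=y$. If $x_j>y_j$, then $y^+$ would be strictly better for $x$ than $y$. Hence $x_j=y_j$, so $x^+$ exists and $x^+-y^+=x-y$.

We claim that $T(x^+)=y^+$. Let $z=T(x^+)$, and let $\hat z$ be $z$ with its $j$th coordinate replaced by $\min(z_j,x_j)$. By (a) there are two cases. If $z_j=x_j^+$, then $x-\hat z=x^+-z$. If $z_j\le x_j$, then $\hat z=z$ and $h(x-z)<h(x^+-z)$. In both cases $\psi(\hat z)\le\psi(z)$, and so
$$h(x^+-y^+)+\psi(y^+)=h(x-y)+\psi(y)\le h(x-\hat z)+\psi(\hat z)\le h(x^+-z)+\psi(z).$$
The claim follows from uniqueness of the minimizer.

By (a), sorting $(x,y^+)$ gives $(x^+,y)$. Condition (1) therefore reads $p(x^+)/q(y^+)\ge p(x)/q(y)$. Sum over the $x$ with $T(x)=y$, noting that $x\mapsto x^+$ is injective. ∎

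**3.2. Greedy Matching.** Here the price is zero on available cells and infinite on exhausted ones. The construction is the simultaneous eating procedure of [BM01].

**Proposition 3.2.** *There is a monotone greedy plan for $(p,q,R)$.*

*Proof.* Perturb $|z|^2$ to a cost $h$ that is injective on $\Lambda-\Lambda$ and satisfies $h(z)<h(z')$ whenever $|z|<|z'|$. Let $s_\tau(y)$ be the fraction of the capacity $Rq(y)$ used by time $\tau$, so that $s_0=0$.

Proceed in phases. At the start of a phase, put $\psi=\infty$ where $s_\tau=1$ and $\psi=0$ elsewhere. During the phase, send $x$ to $T(x)$, so that $s_\tau(y)$ grows at rate $\ell(y)/R$. End the phase when another cell fills or when $\tau=1$. There are finitely many phases, and some cell is available before time 1 because $R\ge1$. The result is a greedy plan.

Suppose that $s_\tau$ is $J$-increasing at the start of a phase. Then so is $\psi$. For adjacent $y,y^+$, either $s_\tau(y^+)=1$, or both cells have price zero and $\ell(y^+)\ge\ell(y)$ by Lemma 3.1(b). In either case $s_\tau(y^+)\ge s_\tau(y)$ through the end of the phase. By induction $s_1$ is $J$-increasing, and Lemma 3.1(a) applies in every phase. ∎

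**3.3. Optimal Matching.** We maximize the dual objective over increasing prices only, and use Lemma 3.1 to show that the restriction loses nothing.

**Proposition 3.3.** *For every monotone cost $h$ there is a monotone $h$-optimal plan for $(p,q,R)$.*

*Proof.* Let $h_\varepsilon(z)=h(z)+\varepsilon\xi_z$, where the $\xi_z$, for $z\in\Lambda-\Lambda$, are independent and uniform on $[0,1]$. Take $\varepsilon$ so small that $h_\varepsilon$ is always monotone. On the cone $K$ of finite, nonnegative, $J$-increasing functions define
$$\Phi(\psi)=E\sum_xp(x)\min_y\{h_\varepsilon(x-y)+\psi(y)\}-R\sum_yq(y)\psi(y).$$
Subtracting $\min\psi$ from $\psi$ does not decrease $\Phi$. When $\min\psi=0$, we have $\Phi(\psi)\le\max h+\varepsilon-R\sum q\psi$. Thus the continuous function $\Phi$ attains its maximum on $K$, say at $\psi$.

The minimizers $T(x)$ are almost surely unique. Put $\bar\ell=E\ell$, which satisfies Lemma 3.1(b). By dominated convergence, the derivative of $\Phi$ at $\psi$ in a direction $\chi$ is
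$$\sum_yq(y)\big(\bar\ell(y)-R\big)\chi(y).\tag{4}$$

Let $U=\{\bar\ell>R\}$ and $V=\{\bar\ell<R,\ \psi>0\}$. If $\psi(y)=\psi(y^+)$, then $y\in U$ implies $y^+\in U$, and $y^+\in V$ implies $y\in V$. Hence $\psi+\eta1_U$ and $\psi-\eta1_V$ lie in $K$ for small $\eta>0$. By (4) and maximality, both sets are empty. That is,
$$\bar\ell\le R\ \text{ everywhere},\qquad \bar\ell=R\ \text{ where }\psi>0.\tag{5}$$

Let $\pi_\varepsilon$ be the law of $(x,T(x))$, with $x\sim p$ independent of $\xi$. By (5) it is a plan, with $s=\bar\ell/R$. For adjacent $y,y^+$, either $\psi(y^+)>0$ and $s(y^+)=1$, or both prices are zero and $s(y^+)\ge s(y)$. With Lemma 3.1(a), this shows that $\pi_\varepsilon$ is monotone.

For any plan $\pi$, the definition of $T$ gives
$$\int\big(h(x-y)+\psi(y)\big)d\pi_\varepsilon\le\int\big(h(x-y)+\psi(y)\big)d\pi+\varepsilon,$$
while (5) gives $\int\psi\,d\pi_\varepsilon=R\sum q\psi\ge\int\psi\,d\pi$. So $\pi_\varepsilon$ is within $\varepsilon$ of being $h$-optimal. The monotone plans form a compact set, and we take a limit point as $\varepsilon\to0$. ∎

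## 4. MATCHING WITH BINARY AND CONTINUOUS COVARIATES

**4.1. The Matched Population.** We return to the setting of Section 1.1, with $A$ diagonal. Multiplication by $A^{1/2}$ then only rescales the coordinates, and so preserves (1).

**Lemma 4.1.** *Let the populations be ordered in $J$. Then $(P_t,P_c,R)$ has a monotone greedy plan. It also has a monotone $h$-optimal plan for every continuous monotone cost with $0\le h(z)\le|z|^2$. Moreover, every optimal plan has $y_j\le x_j$ almost surely for all $j\in J$.*

*Proof.* Cut each continuous factor into intervals at the points of $2^{-n}\mathbb Z\cap[-n,n]$. Represent each interval by one of its points, whose absolute value is within 1 of the infimum on that interval. This defines a coordinatewise nondecreasing rounding map $\varphi_n$ onto a finite grid, with $\varphi_n(x)\to x$. The images $p_n,q_n$ of $P_t,P_c$ are positive on the grid, have bounded second moments, and converge weakly to $P_t,P_c$.

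They also satisfy (1). Take grid points $a,a'$, and fix values $v,v'$ of the coordinates outside $J$ in their respective cells. Apply Theorem 1.1 in the coordinates of $J$ to
$$f_t(\cdot,v),\quad f_c(\cdot,v'),\quad f_t(\cdot,v),\quad f_c(\cdot,v'),$$
multiplied by the indicators of the cells of $a,a',a^*,a'^*$ respectively. Integrating over $v,v'$ gives $p_n(a)q_n(a')\le p_n(a^*)q_n(a'^*)$.

Section 3 now supplies monotone plans, with selection functions $s_n$. By Lemma 7.1 a subsequence converges to a greedy or $h$-optimal plan. The closed condition $y_j\le x_j$ passes to the limit.

Along a further subsequence, $s_n\circ\varphi_n$ converges weakly in $L^2(P_c)$ to some $s$. For bounded continuous $g$ we have $g\circ\varphi_n\to g$ in $L^2(P_c)$, so $\sum gs_nq_n\to\int gs\,dP_c$. The limiting second marginal is thus $RsP_c$. By Mazur's lemma, a sequence of convex combinations of the $s_n\circ\varphi_n$ converges to $s$ almost everywhere. Its pointwise upper limit is a $J$-increasing version of $s$ with values in $[0,1]$.

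For the last assertion, take a monotone $h$-optimal plan $\pi'$ for
$$h(z)=|z|^2-\tfrac12\sum_{j\in J}\min(z_j,0)^2.$$
For any optimal plan $\pi$,
$$\int h(x-y)\,d\pi\ge\int h(x-y)\,d\pi'=\int|x-y|^2d\pi'\ge\int|x-y|^2d\pi.$$
Hence $\min(x_j-y_j,0)=0$ almost surely under $\pi$, for each $j\in J$. ∎

**Theorem 4.2.** *In the setting of Section 1.1, let the populations be ordered in $J\supseteq B$, and let $A$ be generic diagonal. For each of greedy and optimal matching, there is a $J$-increasing $s:\Omega\to[0,1]$ such that $P_{mc}=RsP_c$ is a probability distribution and:*

(i) *$N_t^{-1}\sum_ig(Y_{m(i)})\to\int g\,dP_{mc}$ almost surely, for every $g\in L^1(P_c)$;*

(ii) *$N_t^{-1}\sum_i\max(Y_{m(i),j}-X_{i,j},0)\to0$ almost surely, for every $j\in J$;*

(iii) *there is a coupling of $x\sim P_t$ and $y\sim P_{mc}$ with $y_j\le x_j$ for every $j\in J$.*

*Proof.* By Corollary 7.2, almost surely every subsequence of the sample matchings has a further subsequence converging to a greedy or optimal plan.

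In the greedy case, Lemma 7.3 shows that this limit is the monotone plan of Lemma 4.1. In the optimal case, the limit has $y_j\le x_j$ on $J$ by Lemma 4.1. By Lemma 7.4, its second marginal is that of the monotone optimal plan.

This proves (iii), and (i) for bounded continuous $g$. It also proves (ii), since the second moments of the matched pairs stay bounded.

For general $g\in L^1(P_c)$, take bounded continuous $g_k\to g$ in $L^1(P_c)$. No control is used twice, so
$$\frac1{N_t}\sum_i|g-g_k|(Y_{m(i)})\le\frac1{N_t}\sum_{l\le N_c}|g-g_k|(Y_l)\longrightarrow R\,E_c|g-g_k|.$$
Also $\int|g-g_k|\,dP_{mc}\le R\,E_c|g-g_k|$. Letting $k\to\infty$ proves (i). ∎

**4.2. Bias Reduction.** The ordering of the pairs keeps the bias from changing sign. The monotonicity of $s$, together with association, keeps it from growing.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $g$ be an integrable increasing function of $x_J=(x_j)_{j\in J}$. Then $b(g)\ge0$. If under $P_c$ the vector $x_J$ is associated and independent of the remaining covariates, then also $b(g)\le b_0(g)$.*

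*Proof.* By (i), $b(g)=E_tg-\int g\,dP_{mc}$, which is nonnegative by (iii).

For the upper bound, average $s$ over the remaining covariates. By independence this gives an increasing function $\bar s(x_J)$, and $R\,E_c\bar s=1$. Association, extended to integrable $g$ by truncation, yields
$$\int g\,dP_{mc}=R\,E_c(\bar sg)\ge R\,E_c\bar s\;E_cg=E_cg.\qquad∎$$

**Corollary 4.4.** *Suppose that $f_c$ is MTP₂, the propensity score is increasing, and $A$ is generic diagonal. Then greedy and optimal matching satisfy (3) for every $R\ge1$. In particular, (3) holds for Mahalanobis matching when the control covariates are independent, their binary prevalences are generic, and the propensity score is increasing.*

*Proof.* Since $L$ is increasing,
$$f_t(x\vee y)f_c(x\wedge y)=L(x\vee y)f_c(x\vee y)f_c(x\wedge y)\ge L(x)f_c(x)f_c(y)=f_t(x)f_c(y).$$
Apply Corollary 4.3 with $J=\{1,\dots,d\}$. For independent control covariates, $\Sigma_c^{-1}$ is diagonal. ∎

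The treated covariates need not be independent, and the propensity score may contain interactions of any order. Since coordinates can be reversed, it suffices that each covariate push treatment and outcome in the same direction. The limit of the matched estimate then lies between the true effect and the limit of the unmatched estimate.

The next corollary covers the independent binary and normal covariates simulated in Section 5.2 of [Nee15], and does not need normality.

**Corollary 4.5.** *Suppose that in both populations the binary covariates are independent of each other and of the $r$ continuous covariates, and that their control prevalences are generic. Let the continuous covariates have any positive densities on $\mathbb R^r$ with finite second moments. After greedy or optimal Mahalanobis matching, the limiting prevalence of each binary covariate among the matched controls lies between its control and treated prevalences.*

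*Proof.* Mahalanobis matching is affinely invariant. We may therefore recode the binary covariates so that $p_t\ge p_c$, and transform the continuous ones to have identity control covariance. Now $A$ is generic diagonal and (1) holds with $J=B$. Apply Corollary 4.3. ∎

Finally, the usual table of mean differences bounds the bias of all Lipschitz outcomes, monotone or not.

**Corollary 4.6.** *Under the assumptions of Theorem 4.2 with $J=\{1,\dots,d\}$, suppose that $|g(x)-g(y)|\le\sum_jK_j|x_j-y_j|$. Then $|b(g)|\le\sum_jK_j\,b(x_j)$.*

*Proof.* Under the coupling in (iii), $E|x_j-y_j|=E(x_j-y_j)=b(x_j)$. ∎

## 5. EXAMPLES

The first three examples have two binary covariates, with cells listed in the order $x_1x_2=00,01,10,11$. The values given are exact limits, for both greedy and optimal matching.

**5.1. Propensity Score Matching.** Let the covariates be independent in both populations, with $p_c=(0.4,0.5)$ and $p_t=(0.9,0.55)$, and let $R=5/4$. Then
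$$P_t=(0.045,\,0.055,\,0.405,\,0.495),\qquad RP_c=(0.375,\,0.375,\,0.25,\,0.25).$$
The propensity score strictly increases along the list. Match on it, with squared difference as the cost.

If a cell retains an unused control, then no treated unit in that cell or a later one is matched to an earlier cell. But the last one, two and three cells have treated masses $0.495$, $0.9$ and $0.955$, which exceed their capacities $0.25$, $0.5$ and $0.875$. So the last three cells are exhausted, and the matched prevalence of $x_2$ is $0.625$.

The bias of $x_2$ moves from $0.05$ to $-0.075$, changing sign and growing in size. By Corollary 4.4, Mahalanobis matching leaves it in $[0,0.05]$.

**5.2. The Full Mahalanobis Distance with Correlated Controls.** Take control and treated counts in the proportions $(12,2,2,4)$ and $(6,1,1,10)$, with $R=20/18$. The controls are MTP₂ and the propensity score is increasing. However,
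$$\Sigma_c^{-1}\propto\begin{pmatrix}21&-11\\-11&21\end{pmatrix},$$
so the squared distance from $11$ to $00$ is $20$, against $21$ to either other cell. By Lemma 2.1 the matched controls have proportions $(12,1,1,4)$. The bias of *each* covariate rises from $14/45$ to $15/45$. Under any generic diagonal distance, Corollary 4.4 rules this out.

**5.3. Negatively Dependent Controls.** Take control counts $(18,9,18,1)$ and treated counts $(2,1,2,9)$, with $R=46/14$ and diagonal weights $w_1<w_2$. The pooled density $f$ is a product, and $e=(0.1,0.1,0.1,0.9)$ is increasing. Since $f_t\propto ef$ and $f_c\propto(1-e)f$, condition (1) holds and Theorem 4.2 applies.

By Lemma 2.1, eight of every fourteen treated units are sent from $11$ to $01$. The bias of $x_1$ rises from $11/14-19/46\approx0.37$ to $8/14\approx0.57$. Thus association among controls cannot be dropped from Corollary 4.3, or replaced by independence in the pooled population.

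**5.4. Small Samples.** Take one binary covariate, with $N_t=1$ and $N_c=2$. The matched control has mean
$$p_t\big(1-(1-p_c)^2\big)+(1-p_t)p_c^2=p_c+(2p_t-1)p_c(1-p_c).$$
Matching therefore increases the expected bias whenever $p_c<p_t<1/2$. So (3) cannot hold exactly at all sample sizes.

## 6. FURTHER QUESTIONS

**Problem 1.** How large must the samples be, as a function of $d$, for (3) to hold up to a given error?

**Problem 2.** Which nondiagonal distances retain (3) for a given MTP₂ control population?

**Problem 3.** Can the condition on subset sums be removed when ties are broken at random?

## 7. APPENDIX

This appendix connects sample matchings to plans. The lemmas are tools, and we claim no novelty for them. They use standard methods from optimal transport [Vil09] and stable allocation [HHP06].

**7.1. Limits of Plans.**

**Lemma 7.1.** *Let $P_n\to P$ and $Q_n\to Q$ weakly, with bounded second moments, and let $1\le R_n\to R$. Any sequence of plans for $(P_n,Q_n,R_n)$ is tight, and its limit points are plans for $(P,Q,R)$.*

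(a) *If $h$ is continuous and $0\le h(z)\le|z|^2$, limits of $h$-optimal plans are $h$-optimal.*

(b) *Suppose that $\gamma_n$ are such plans with a time coordinate attached, that they satisfy (2), and that their $(\tau,x)$-marginals converge to $\mathrm{Unif}[0,1]\otimes P$. Then their limit points are greedy plans.*

*Proof.* Tightness and the marginal constraints are immediate.

(a) Add an isolated source point $\partial$ with zero cost to every $y$. A plan $\pi$ with second marginal $\nu$ corresponds bijectively to the coupling $R^{-1}\big(\pi+\delta_\partial\otimes(RQ-\nu)\big)$ of $R^{-1}\big(P+(R-1)\delta_\partial\big)$ and $Q$. This divides the cost by $R$. For a continuous nonnegative cost on Polish spaces, a weak limit of optimal couplings with bounded costs is optimal [Vil09, Theorem 5.20].

(b) Let $\gamma_n\to\gamma$. Since $\tau$ has no atoms under $\gamma$, we have $\rho^n_\theta\to\rho_\theta$ weakly for each $\theta$. Take $(\tau,x,y)$ in the support of $\gamma$ with $\tau<1$. It is a limit of points $(\tau_n,x_n,y_n)$ at which (2) holds for $\gamma_n$.

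Fix $\theta>\tau$ and $r<|x-y|$. The open ball of radius $r$ about $x$ has zero $\rho^n_\theta$-mass for large $n$, and hence zero $\rho_\theta$-mass. Now let $r\uparrow|x-y|$ and $\theta\downarrow\tau$. Since $\rho_\tau-\rho_\theta$ is a measure of mass $\theta-\tau$, we obtain (2). ∎

**Corollary 7.2.** *In the setting of Section 1.1, almost surely the empirical distributions of the matched pairs are tight. All their limit points are optimal plans under optimal matching, and come from greedy plans under greedy matching.*

*Proof.* Multiply the data by $\hat A^{1/2}$, which converges to $A^{1/2}$. By the strong law, the two empirical distributions converge and have bounded second moments. An optimal matching is an optimal plan for them with ratio $N_c/N_t$, by integrality of the assignment polytope.

For greedy matching, attach time $i/N_t$ to pair $i$. Then (2) holds. The $(\tau,x)$-marginals converge as required, by the strong law for the first $\lfloor\theta N_t\rfloor$ units with $\theta$ rational. Apply Lemma 7.1. ∎

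**7.2. Uniqueness.**

**Lemma 7.3.** *Let $\gamma$ be a greedy plan, and let $D_\tau$ be the support of $\rho_\tau$. If $x$ has a unique nearest point in $D_\tau$ for almost every $(\tau,x)$, then $\gamma$ is the only greedy plan. This hypothesis holds in the setting of Section 1.1 when $A$ is generic diagonal.*

*Proof.* The sets $D_\tau$ are closed, decreasing, and nonempty for $\tau<1$. Call $\tau\in(0,1)$ *regular* if $D_\tau=\bigcap_{u<\tau}D_u$. At any other time the monotone function $\operatorname{dist}(z,D_\tau)$ jumps for some rational point $z$. So all but countably many times are regular.

For rational $u$, the part of $\gamma$ with $\tau>u$ has $y$-marginal at most $\rho_u$, so $y\in D_u$ there. Hence almost surely $y\in D_\tau$, and by (2) it is a nearest point of $D_\tau$ to $x$.

The same facts hold for any other greedy plan $\gamma'$, with sets $D'_\tau$. Realize both plans with a common $(\tau,x)$, and call the two controls $y$ and $y'$. Uniqueness of the nearest point gives, almost surely,
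$$y\in D'_\tau\ \text{ and }\ y'\in D_\tau\quad\Longrightarrow\quad y=y'.\tag{6}$$

Fix $\theta$ regular for both plans. Let $S$ be the union of $D_u\setminus D'_u$ over rational $u<\theta$. Then $S$ contains $D_\tau\setminus D'_\tau$ for every $\tau\le\theta$ that is regular for $\gamma'$. Also $S$ is disjoint from $D'_\theta$, so
$$\Pr(\tau\le\theta,\ y'\in S)=RQ(S).$$
On this event $y'\in D_u\setminus D'_u$ for some $u$. Since $y'\in D'_\tau$, we must have $\tau<u$, and so $y'\in D_\tau$. By (6), either $y=y'$ or $y\in D_\tau\setminus D'_\tau$. In both cases $y\in S$.

It follows that $\rho_\theta(S)=0$. Thus $\rho_\theta$ is carried by the closed set $D'_\theta$, and $D_\theta\subseteq D'_\theta$. Since (6) is symmetric, the reverse inclusion holds as well. Therefore $D_\tau=D'_\tau$ for almost every $\tau$, and (6) gives $\gamma=\gamma'$.

For the last assertion, fix $\tau<1$. Every nearest point to $x$ is a subgradient at $x$ of the finite convex function $\sup_{y\in D_\tau}(x\cdot y-|y|^2/2)$. For each value of the binary coordinates, this function is differentiable in the continuous coordinates almost everywhere. So for almost every $x$, all nearest points have the same continuous coordinates. They then have the same value of $\sum_{j\in B:\,y_j\ne x_j}w_j$, which determines their binary coordinates. ∎

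**Lemma 7.4.** *In the setting of Section 1.1, let $A$ be generic diagonal, and suppose that every optimal plan has $y_j\le x_j$ for all $j\in B$. Then all optimal plans have the same second marginal.*

*Proof.* Let $\pi^0,\pi^1$ be optimal. Their average is optimal, and so is an optimal coupling of its own marginals. It is therefore concentrated on the subdifferential of a convex function [Vil09, Theorem 5.10]. For each value of $x_B$, that function is finite almost everywhere on the open box of continuous values, and hence differentiable almost everywhere on it. So under both plans the continuous part of $y$ is the same function $G(x)$. If there are no continuous covariates, take $G$ constant.

Let $\lambda$ be the law of $G(x)$. Let $M_v^i$ be the joint table of $(x_B,y_B)$ under $\pi^i$ given $G(x)=v$, with binary values coded as 0 and 1. The two tables have the same row sums. Write $c_v^i$ for their column sums and $\bar M_v$ for their average. If the second marginals differ, then $c_v^0\ne c_v^1$ on a set of positive $\lambda$-measure.

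For such $v$, view $M_v^1-M_v^0$ as a flow between rows and columns, conserved at every row. Its path decomposition contains a path from a column $a$ with $c_v^0(a)>c_v^1(a)$ to a column $a'$ with $c_v^0(a')<c_v^1(a')$. This path defines a table $\Gamma$ with entries $0,\pm1$, zero row sums, column sums $\delta_{a'}-\delta_a$, and support inside that of $\bar M_v$.

For small $\eta>0$, both tables $\bar M_v\pm\eta\Gamma$ are nonnegative and have column sums at most $\max(c_v^0,c_v^1)$. There are finitely many possible $\Gamma$, so one pair $(\Gamma,\eta)$ works on a set $F$ with $\lambda(F)>0$.

Draw $x\sim P_t$, give $y$ the continuous part $v=G(x)$, and draw $y_B$ from the normalized row $x_B$ of $\bar M_v\pm\eta1_F(v)\Gamma$. Each choice of sign gives a plan, because both original second marginals are at most $RP_c$. Both plans have $y_B\le x_B$, so the binary part of their cost is $\sum_{j\in B}w_j(x_j-y_j)$. Their costs therefore differ from the optimum by
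$$\pm\,\eta\,\lambda(F)\sum_{j\in B}w_j(a_j-a'_j).$$
This is nonzero by Definition 3. One of the two plans beats the optimum, which is a contradiction. ∎

## REFERENCES

[AD78] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[BM01] A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *J. Econom. Theory* 100, 2001.

[Caf00] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[CM10] L. A. Caffarelli and R. J. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.* 171, 2010.

[FKG71] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 1971.

[GR23] K. Guo and D. Rothenhäusler. On the statistical role of inexact matching in observational studies. *Biometrika* 110, 2023.

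[HHP06] C. Hoffman, A. E. Holroyd and Y. Peres. A stable marriage of Poisson and Lebesgue. *Ann. Probab.* 34, 2006.

[Hol74] R. Holley. Remarks on the FKG inequalities. *Comm. Math. Phys.* 36, 1974.

[IKP11] S. M. Iacus, G. King and G. Porro. Multivariate matching methods that are monotonic imbalance bounding. *J. Amer. Statist. Assoc.* 106, 2011.

[Jin26] Y. Jin. When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873, 2026.

[KR80] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities, I. *J. Multivariate Anal.* 10, 1980.

[Nee15] S. Neel. *Mahalanobis Matching and Equal Percent Bias Reduction.* Senior thesis, Harvard College, 2015.

[OV12] E. L. Ogburn and T. J. VanderWeele. On the nondifferential misclassification of a binary confounder. *Epidemiology* 23, 2012.

[Ros89] P. R. Rosenbaum. Optimal matching for observational studies. *J. Amer. Statist. Assoc.* 84, 1989.

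[RS06] D. B. Rubin and E. A. Stuart. Affinely invariant matching methods with discriminant mixtures of proportional ellipsoidally symmetric distributions. *Ann. Statist.* 34, 2006.

[RT92] D. B. Rubin and N. Thomas. Affinely invariant matching methods with ellipsoidal distributions. *Ann. Statist.* 20, 1992.

[Rub76] D. B. Rubin. Multivariate matching methods that are equal percent bias reducing, I: Some examples. *Biometrics* 32, 1976.

[Säv22] F. Sävje. On the inconsistency of matching without replacement. *Biometrika* 109, 2022.

[Vil09] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
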